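\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{A Short Convergence Proof for the Multilevel Newton Method for Eigenvalue Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the error estimates of He, Li and Xie for their multilevel Newton method. As in their theorem, the first eigenvalue $\lambda_1$ is simple, the finite element spaces are nested, the best approximation error falls by at most a fixed factor per level, and the initial mesh is fine enough. We complete one square and evaluate it at two functions. This bounds the error of the new Rayleigh quotient by a constant times the square of the old error, and a scalar induction finishes the argument. No inf-sup theory, eigenfunction expansion or comparison of eigenfunctions on different levels is needed. One constant in the original statement, printed as $2$, is too small when $\lambda_1\geq4$. We prove that estimate with any constant above $\sqrt{\lambda_1}$, and this threshold is optimal.
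\end{abstract}

\section{Introduction}

An eigenvalue problem together with a normalization is a nonlinear equation, so Newton's method applies to it. On a sequence of meshes, each level supplies a good starting value for the next. He, Li and Xie \cite{HLX} turned this into an algorithm which solves one coarse eigenvalue problem and then takes a single Newton step on each finer mesh. Their main result \cite[Theorem 4.1]{HLX} says that, for a simple first eigenvalue and a fine enough initial mesh, the output has the same order of accuracy as the Galerkin eigenpair on the finest mesh. A journal version appeared in \cite{HLXYZ}; our comparisons and theorem numbers refer to \cite{HLX}.

The proof in \cite{HLX} treats the Newton equations as a mixed problem. It verifies Brezzi's conditions, applies the resulting stability bound to an error equation, and estimates the effect of normalization. The levels are then linked by the eigenfunction estimates of Babu\v{s}ka and Osborn \cite{BO}.

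A second route starts from the fact that the Newton step is, up to scaling, a step of Rayleigh quotient iteration \cite{PW}. That iteration converges cubically; see \cite[\S1.7]{Kn}. Its two-grid and multigrid forms are studied in \cite{CHLX,HC,YB}. On this route one shows separately that the Newton equations are solvable, sets aside the case of a singular shift, and splits the iterates by the discrete spectral projection. In \cite{CHLX} these projections are then compared from level to level. A third approach, due to Shao and Chen \cite{SC}, bounds the Rayleigh quotient error of the related Newton--Schur method by differentiating a Schur complement twice.

Our aim is a proof which needs none of these steps. The induction carries only one number, the Rayleigh quotient. Let $\lambda_{h_k}$ be its value on level $k$, and let $\bar\lambda_{h_k}$ be the first Galerkin eigenvalue there. Completing a square shows that, whenever $\lambda_{h_k}\leq\lambda_1+\gamma$,
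\begin{equation}\label{intro}
0\leq\lambda_{h_{k+1}}-\bar\lambda_{h_{k+1}}\leq\frac{(\lambda_{h_k}-\lambda_1)^2}{\gamma},
\qquad \gamma=\frac{\lambda_2-\lambda_1}{3}.
\end{equation}
The eigenvalue estimates follow at once. The eigenfunction estimates are read off from them on the last level only.

The one-step bound is of a known type \cite{Kn,SC}, and the auxiliary facts in Section 2 are classical. What we contribute is the short derivation of \eqref{intro} and the resulting proof of the multilevel theorem. We also correct one constant in that theorem (Remark \ref{constant}).

Section 2 fixes the notation and proves the finite element facts we use. Section 3 treats one Newton step, and Section 4 the multilevel method. Section 5 comments on the scope of the argument.

\section{Finite element method for the eigenvalue problem}

Let $\Omega\subset\mathbb{R}^d$ be a bounded domain, $V=H_0^1(\Omega)$, and
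\[
a(u,v)=\int_\Omega\nabla u\cdot\nabla v\,dx,\qquad b(u,v)=\int_\Omega uv\,dx,
\]
with norms $\|\cdot\|_a$ and $\|\cdot\|_b$. We call $v$ \emph{normalized} if $\|v\|_b=1$, and we write
\[
R(v)=\frac{a(v,v)}{b(v,v)},\qquad A_\mu(w,v)=a(w,v)-\mu\, b(w,v).
\]
The eigenvalue problem asks for a number $\lambda$ and a normalized $u\in V$ with $A_\lambda(u,v)=0$ for all $v\in V$. As in \cite{HLX}, its first eigenpair $(\lambda_1,u_1)$ is simple, so $0<\lambda_1<\lambda_2$. We have $R(v)\geq\lambda_1$ for every $v\neq0$, and $R(v)\geq\lambda_2$ if also $b(v,u_1)=0$. Throughout,
\[
\gamma=\frac{\lambda_2-\lambda_1}{3},\qquad K=3+\frac{2\lambda_1}{\gamma}.
\]

The finite element spaces $V_h\subset V$ are assumed to satisfy
\begin{equation}\label{approx}
\lim_{h\to0}\ \inf_{v\in V_h}\|w-v\|_a=0\qquad\forall w\in V.
\end{equation}
The first Galerkin eigenpair $(\bar\lambda_h,\bar u_h)$ consists of the minimum of $R$ on $V_h\setminus\{0\}$ and a normalized minimizer. It satisfies $A_{\bar\lambda_h}(\bar u_h,v)=0$ for all $v\in V_h$. Let $p_h$ be the $a$-orthogonal projection of $u_1$ onto $V_h$. Since $\|u_1\|_a^2=\lambda_1$, the quantity called $\delta_h(\lambda_1)$ in \cite{HLX} is
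\begin{equation}\label{delta}
\delta_h=\inf_{v\in V_h}\Big\|\frac{u_1}{\|u_1\|_a}-v\Big\|_a=\frac{\|u_1-p_h\|_a}{\sqrt{\lambda_1}}.
\end{equation}

The spectral gap enters only through the following lemma. It is the two-vector case of Ky Fan's trace inequality \cite{Fan}. Notay \cite{Notay} proved a bound of this kind for the Jacobi--Davidson equation.

\begin{lemma}\label{gap}
Let $u\in V$ be normalized, with $\mu=R(u)\leq\lambda_1+\gamma$. Then
\[
A_\mu(v,v)\geq\gamma\|v\|_b^2\qquad\text{for all }v\in V\text{ with }b(u,v)=0.
\]
\end{lemma}

\begin{proof}
We may take $v$ normalized. The plane spanned by $u$ and $v$ has a $b$-orthonormal basis $x,y$ with $b(y,u_1)=0$. The trace of $a$ on this plane does not depend on the orthonormal basis, so $\mu+R(v)=R(x)+R(y)\geq\lambda_1+\lambda_2$. Hence $R(v)-\mu\geq\lambda_1+\lambda_2-2\mu\geq\gamma$.
\end{proof}

The next lemma converts eigenvalue errors into eigenfunction errors; compare \cite{BO} and \cite[\S1.1]{Kn}.

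\begin{lemma}\label{convert}
Let $(\lambda,u)$ be the first eigenpair in $X$, where $X=V$ or $X=V_h$, and suppose $\lambda\leq\lambda_1+\gamma$. Every normalized $v\in X$ with $b(u,v)\geq0$ satisfies
\begin{equation}\label{conv}
\|v-u\|_a^2=R(v)-\lambda+\lambda\|v-u\|_b^2\leq K\big(R(v)-\lambda\big).
\end{equation}
\end{lemma}

\begin{proof}
Since $A_\lambda(u,\cdot)$ vanishes on $X$, we have $R(v)-\lambda=A_\lambda(v-cu,v-cu)$ for every real $c$. The choice $c=1$ gives the equality. The choice $c=b(u,v)\in[0,1]$ and Lemma \ref{gap} give
\[
R(v)-\lambda\geq\gamma(1-c^2)\geq\gamma(1-c)=\frac{\gamma}{2}\|v-u\|_b^2 .
\]
The inequality follows because $1+2\lambda/\gamma\leq K$.
\end{proof}

We also need standard Galerkin estimates \cite{BO,KO,SF}, whose proofs we include. Part (ii) serves only to obtain the best constant in \eqref{m4} below. Its proof follows \cite[Chapter 6]{SF}.

\begin{proposition}\label{galerkin}
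{\rm(i)} If $\delta_h<1$, then $\lambda_1\leq\bar\lambda_h\leq\lambda_1/(1-\delta_h^2)$.

\noindent{\rm(ii)} If $b(u_1,\bar u_h)\geq0$, then $\|u_1-\bar u_h\|_a\leq(\sqrt{\lambda_1}+o(1))\,\delta_h$ as $h\to0$.
\end{proposition}

\begin{proof}
(i) We have $\|p_h\|_a^2=a(u_1,p_h)=\lambda_1b(u_1,p_h)\leq\lambda_1\|p_h\|_b$, and $\|p_h\|_a^2=\lambda_1(1-\delta_h^2)$ by \eqref{delta}. Thus $\bar\lambda_h\leq R(p_h)\leq\lambda_1^2/\|p_h\|_a^2=\lambda_1/(1-\delta_h^2)$.

(ii) By \eqref{approx}, functions with $\|w_h\|_a=1$ that are $a$-orthogonal to $V_h$ tend weakly to zero as $h\to0$. By Rellich's theorem, $\|w_h\|_b\to0$. Therefore $\|u_1-p_h\|_b=o(\delta_h)$.

Put $z=p_h-b(p_h,\bar u_h)\bar u_h$, which is orthogonal to $\bar u_h$ in both inner products. For small $h$, part (i) lets us apply Lemma \ref{gap} with $u=\bar u_h$, so
\[
\gamma\|z\|_b^2\leq A_{\lambda_1}(z,z)=A_{\lambda_1}(p_h,z)=\lambda_1b(u_1-p_h,z).
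\]
Thus $\|z\|_b=o(\delta_h)$, and the $b$-distance from $u_1$ to the line through $\bar u_h$ is $o(\delta_h)$. That distance equals $\sqrt{1-c^2}$, where $c=b(u_1,\bar u_h)$. Hence $\|u_1-\bar u_h\|_b^2=2(1-c)=o(\delta_h^2)$. Now the equality in \eqref{conv} and part (i) give $\|u_1-\bar u_h\|_a^2\leq(\lambda_1+o(1))\delta_h^2$.
\end{proof}

\section{One Newton iteration step}

The following is Algorithm 3.1 of \cite{HLX}, written with the form $A_\mu$.

\begin{algorithm}[Newton step in $V_h$]\label{step}
Let $u\in V_h$ be normalized and $\mu=R(u)$.
\begin{enumerate}
\item Find $(\widehat\lambda,\widehat u)\in\mathbb{R}\times V_h$ such that
\begin{equation}\label{newton}
A_\mu(\widehat u,v)=(\widehat\lambda-\mu)\,b(u,v)\quad\forall v\in V_h,\qquad b(u,\widehat u)=1.
\end{equation}
\item Return $u^+=\widehat u/\|\widehat u\|_b$ and $\mu^+=R(\widehat u)$.
\end{enumerate}
\end{algorithm}

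\begin{theorem}\label{onestep}
If $\mu\leq\lambda_1+\gamma$, then \eqref{newton} has exactly one solution, and
\begin{equation}\label{quad}
0\leq\mu^+-\bar\lambda_h\leq\frac{(\mu-\bar\lambda_h)^2}{\gamma}.
\end{equation}
\end{theorem}

\begin{proof}
The linear system \eqref{newton} is square. Suppose $A_\mu(w,\cdot)=\nu\, b(u,\cdot)$ on $V_h$ and $b(u,w)=0$. Testing with $w$ gives $w=0$ by Lemma \ref{gap}, and then $\nu=0$. So the system has exactly one solution.

Put $\sigma=\mu-\widehat\lambda$ and $\varepsilon=\mu-\bar\lambda_h\geq0$. Testing \eqref{newton} with $\widehat u$ gives $A_\mu(\widehat u,\widehat u)=-\sigma$, that is, $\mu-\mu^+=\sigma/\|\widehat u\|_b^2$. For $v\in V_h$ and $c=b(u,v)$, the function $v-c\widehat u$ is $b$-orthogonal to $u$. By \eqref{newton} and Lemma \ref{gap},
\begin{equation}\label{square}
A_\mu(v,v)+\sigma c^2=A_\mu(v-c\widehat u,v-c\widehat u)\geq\gamma\|v-c\widehat u\|_b^2 .
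\end{equation}
Taking $v=u$ gives $\sigma\geq\gamma\|u-\widehat u\|_b^2=\gamma(\|\widehat u\|_b^2-1)$, and in particular $\sigma\geq0$. Taking $v=\bar u_h$ gives $\varepsilon\leq\sigma c^2\leq\sigma$. Therefore
\[
\mu-\mu^+=\frac{\sigma}{\|\widehat u\|_b^2}\geq\frac{\sigma}{1+\sigma/\gamma}\geq\frac{\varepsilon}{1+\varepsilon/\gamma}\geq\varepsilon-\frac{\varepsilon^2}{\gamma}.
\]
This is the upper bound in \eqref{quad}. The lower bound holds because $\widehat u\in V_h$.
\end{proof}

The one-step estimates of \cite[Theorem 3.2]{HLX} follow, with explicit constants. We record them, although Section 4 does not use them.

\begin{corollary}
If $\mu\leq\lambda_1+\gamma$ and $b(u,\bar u_h)\geq0$, then
\[
\|\bar u_h-u^+\|_a\leq\sqrt{K/\gamma}\,\|\bar u_h-u\|_a^2,\qquad
|\bar\lambda_h-\mu^+|\leq\gamma^{-1}\|\bar u_h-u\|_a^4 .
\]
\end{corollary}

\begin{proof}
Testing \eqref{newton} with $\bar u_h$ gives $\varepsilon\, b(\widehat u,\bar u_h)=\sigma\, b(u,\bar u_h)\geq0$. So $b(\widehat u,\bar u_h)\geq0$ if $\varepsilon>0$. If $\varepsilon=0$, then $u=\bar u_h$ by Lemma \ref{convert}, and $b(\widehat u,\bar u_h)=1$. Thus \eqref{conv} applies to both $u$ and $u^+$. It gives $\varepsilon\leq\|\bar u_h-u\|_a^2$ and $\|\bar u_h-u^+\|_a^2\leq K(\mu^+-\bar\lambda_h)$. Now use \eqref{quad}.
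\end{proof}

\begin{remark}
The inequality $\varepsilon\leq\sigma$ says that $\widehat\lambda\leq\bar\lambda_h$. This is a form of L\"owdin's bracketing theorem \cite{Lowdin}. Also, \eqref{square} shows that $\widehat u$ minimizes $A_\mu(v,v)$ subject to $b(u,v)=1$. This variational view of the correction is familiar from work on the Jacobi--Davidson method \cite{Notay,Ovt}.
\end{remark}

\section{Multilevel iteration method}

Consider spaces $V_{h_1}\subset V_{h_2}\subset\cdots\subset V_{h_n}$, with $h_1\geq\cdots\geq h_n$, such that
\begin{equation}\label{ratio}
\delta_{h_k}\leq L\,\delta_{h_{k+1}},\qquad k=1,\dots,n-1,
\end{equation}
for a fixed constant $L$. This is assumed in \cite{HLX}, with $L=\beta C_7$ in the notation used there. The similar condition on $\eta_a(h)$ in that paper is not needed.

\begin{algorithm}[Multilevel Newton scheme \cite{HLX}]\label{multi}
\leavevmode
\begin{enumerate}
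\item Set $(\lambda_{h_1},u_{h_1})=(\bar\lambda_{h_1},\bar u_{h_1})$.
\item For $k=1,\dots,n-1$, apply Algorithm \ref{step} in $V_{h_{k+1}}$ to $u=u_{h_k}$, and set $(\lambda_{h_{k+1}},u_{h_{k+1}})=(\mu^+,u^+)$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{main}
Assume $\lambda_1<\lambda_2$, \eqref{approx} and \eqref{ratio}. Fix $\kappa>\sqrt{\lambda_1}$ and put $\theta=4\lambda_1^2L^2\delta_{h_1}^2/\gamma$. If $h_1$ is below a threshold that does not depend on $n$, then Algorithm \ref{multi} is well defined and, for suitable signs of $\bar u_{h_n}$ and $u_1$,
\begin{align}
0\leq\lambda_{h_n}-\bar\lambda_{h_n}&\leq\theta\,\delta_{h_n}^2,\label{m1}\\
0\leq\lambda_{h_n}-\lambda_1&\leq2\lambda_1\delta_{h_n}^2,\label{m2}\\
\|u_{h_n}-\bar u_{h_n}\|_a&\leq\sqrt{K\theta}\,\delta_{h_n}\leq\delta_{h_n},\label{m3}\\
\|u_{h_n}-u_1\|_a&\leq\kappa\,\delta_{h_n}.\label{m4}
\end{align}
\end{theorem}

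\begin{proof}
Take $h_1$ so small that
\[
\delta_{h_1}^2\leq\frac13,\qquad 2\lambda_1\delta_{h_1}^2\leq\gamma,\qquad \theta\leq\min\Big\{\frac{\lambda_1}{2},\frac1K\Big\}.
\]
Since $\delta_{h_k}\leq\delta_{h_1}$, Proposition \ref{galerkin}(i) gives $0\leq\bar\lambda_{h_k}-\lambda_1\leq\frac32\lambda_1\delta_{h_k}^2$. So on any level \eqref{m1} implies \eqref{m2}, and hence $\lambda_{h_k}\leq\lambda_1+\gamma$.

On the first level \eqref{m1} is trivial. Suppose it holds on level $k$. Then Theorem \ref{onestep} applies in $V_{h_{k+1}}$. Since $\lambda_1\leq\bar\lambda_{h_{k+1}}\leq\lambda_{h_k}$, it gives
\[
0\leq\lambda_{h_{k+1}}-\bar\lambda_{h_{k+1}}\leq\frac{(\lambda_{h_k}-\lambda_1)^2}{\gamma}\leq\frac{4\lambda_1^2\delta_{h_k}^4}{\gamma}\leq\theta\,\delta_{h_{k+1}}^2,
\]
where the last step uses \eqref{ratio}. This proves \eqref{m1} and \eqref{m2}.

Choose the signs so that $b(u_{h_n},\bar u_{h_n})\geq0$ and $b(\bar u_{h_n},u_1)\geq0$. Lemma \ref{convert} turns \eqref{m1} into \eqref{m3}. Finally, \eqref{m3} and Proposition \ref{galerkin}(ii) give
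\[
\|u_{h_n}-u_1\|_a\leq\big(\sqrt{K\theta}+\sqrt{\lambda_1}+o(1)\big)\delta_{h_n}.
\]
As $h_1\to0$, both $\theta$ and the $o(1)$ term tend to zero, uniformly in $n$ because $h_n\leq h_1$. This proves \eqref{m4}.
\end{proof}

If the value of $\kappa$ is of no interest, Proposition \ref{galerkin}(ii) can be skipped. Lemma \ref{convert} with $X=V$ turns \eqref{m2} directly into \eqref{m4}, with $\kappa=\sqrt{2K\lambda_1}$.

\begin{remark}\label{constant}
Estimates \eqref{m1}--\eqref{m3} contain three of the four conclusions of \cite[Theorem 4.1]{HLX}. The fourth is \eqref{m4}, printed there with $\kappa=2$. Theorem \ref{main} gives that constant when $\lambda_1<4$. When $\lambda_1\geq4$, no algorithm can achieve it. Indeed, if $\delta_h>0$, then $\|p_h\|_b^2\leq\|p_h\|_a^2/\lambda_1=1-\delta_h^2<1$. So every normalized $v\in V_h$ differs from $p_h$, and
\[
\|v\pm u_1\|_a>\|u_1-p_h\|_a=\sqrt{\lambda_1}\,\delta_h .
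\]
The unit square, where $\lambda_1=2\pi^2$, is an example. The cause is a mismatch of normalizations: $\delta_h$ is defined with $\|\cdot\|_a$, while $u_1$ is normalized in $\|\cdot\|_b$. The factor $2$ is correct for the relative error, since the choice $\kappa=2\sqrt{\lambda_1}$ gives $\|u_{h_n}-u_1\|_a\leq2\delta_{h_n}\|u_1\|_a$.
\end{remark}

\section{Concluding remarks}

The multilevel theorem rests on the completed square \eqref{square}, evaluated at the current iterate and at the Galerkin eigenfunction. The argument gives second order convergence for one step, as in \cite{HLX}. It does not give the third order known for Rayleigh quotient iteration, which the theorem does not require.

Besides \eqref{approx}, \eqref{ratio} and nestedness, we used only that $a$ and $b$ are inner products, that $(V,a)$ is a Hilbert space compactly embedded with respect to $\|\cdot\|_b$, and that $\lambda_1$ is simple. The proof therefore also covers symmetric coercive problems with variable coefficients and a simple first eigenvalue. The scheme of \cite{HLX} for several eigenvalues lies outside their Theorem 4.1 and is not treated here.

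\end{document}
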